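# LP-Based Policies for Non-Preemptive Stochastic Job Shops, with an Application to Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-preemptive job shops with release dates and independent random processing times of known distribution. The objective is the expected total weighted completion time, and the benchmark is the best adaptive policy. Let $\mu$ be the largest number of operations of a job, $\kappa$ the largest ratio of two expected processing times on the same machine, and $\Delta$ a bound on the squared coefficients of variation. We give a randomized LP-based policy with performance guarantee $O\big(\sqrt{(1+\Delta)\min\{\kappa,\mu\}}\,\log^2(2\mu)\big)$. For every fixed $\Delta>0$, no polynomial-time policy achieves $O(\kappa^{1/2-\varepsilon})$ unless NP $\subseteq$ BPP. If all expected processing times agree up to a constant factor and the normalized moments of some order $q>2$ are bounded, we obtain a constant guarantee, whatever the size and structure of the shop.

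The method also applies to open queueing networks with Poisson arrivals, fixed routes and one service distribution per machine. Under the same two conditions and at load $\rho<1$, it gives a non-preemptive policy whose mean sojourn time on every route is $O(1/(1-\rho))$ times the expected service requirement of that route.

Additional Key Words and Phrases: Stochastic scheduling, Job shop, LP-relaxation, Queueing network, Product form, Last-passage percolation

## 1. INTRODUCTION

Möhring, Schulz, and Uetz [1999] showed that a linear program in expected completion times yields provably good non-preemptive policies for one bank of identical machines, provided the variances are bounded. They related this approach to the control of queueing networks and expressed the hope that it would reach other stochastic systems.

This paper carries it to networks of machines. The new difficulty is that an unexpectedly long operation cannot be interrupted. It holds up every job that needs its machine, these jobs move on in a burst, and the disturbance spreads. We show how to contain this effect, and we identify the parameter that limits how well this can be done.

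*The model.* Each job $j$ has a weight $w_j\ge0$, a release date $r_j\ge0$, and operations $(j,1),\dots,(j,\mu_j)$, to be processed in this order. Operation $(j,h)$ needs machine $i(j,h)$ for an uninterrupted random time $\boldsymbol p_{jh}$ with mean $p_{jh}>0$. A machine processes one operation at a time, and a job may visit a machine repeatedly. Processing times are independent. Their distributions are known, but a realization is learned only by running the operation. A policy may use the observed past and its own random choices, and it may leave machines idle. The objective is $\sum_j w_jE[\boldsymbol C_j]$, where $\boldsymbol C_j$ is the completion time of job $j$.

We write $P_j=\sum_hp_{jh}$ and $\mu=\max_j\mu_j$. The largest ratio of two means on the same machine is $\kappa$, and the largest ratio of any two means is $\bar\kappa$. We use $\|X\|_q=E[|X|^q]^{1/q}$. The letters $c$ and $c_q$ denote constants that may change from line to line, the latter depending on $q$ only.

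*Related work.* The approach of Möhring et al. [1999] has been extended to precedence constraints on identical machines [Skutella and Uetz 2005] and to unrelated machines [Skutella et al. 2016]. For identical machines without release dates, von Aspern et al. [2026] obtain a guarantee of order $\sqrt\Delta$ for large $\Delta$. None of these models routes a job through prescribed machines.

Deterministic job shops have polylogarithmic approximations for the makespan [Shmoys et al. 1994; Goldberg et al. 2001] and for the weighted completion time [Queyranne and Sviridenko 2002]. Constant factors are excluded under standard complexity assumptions [Mastrolilli and Svensson 2011]. For unit operations and routes without repeated machines, constant factors are possible [Leighton et al. 1994], and Andrews et al. [2000] treat continual arrivals. For random processing times, fluid methods give asymptotic optimality in a fixed network as the number of jobs grows [Maglaras 2000; Dai and Weiss 2002]. We know of no earlier constant or polylogarithmic guarantee for non-preemptive stochastic job shops under a moment assumption, even when all means are equal.

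For multiclass queueing networks, Bertsimas et al. [1994] derive LP lower bounds. Product-form theory gives exact formulas for certain preemptive disciplines, and for first-come-first-served machines with exponential service [Baskett et al. 1975; Kelly 1979]. For general non-preemptive service in single-class networks, bounds of order $1/(1-\rho)$ are known with constants that depend on the network [Gamarnik and Zeevi 2006]. Long tandem lines have been analyzed through last-passage percolation [Glynn and Whitt 1991; Baccelli et al. 2000; Martin 2004]. There, slightly more than two moments ensure linear growth, while finite variance alone does not [Ganguly et al. 2024].

We borrow several ideas. Scheduling packets of constant size by emulating a product-form network appears in [El Gamal et al. 2006; Shah et al. 2014]. Isolating routes by reserved rates goes back to Parekh and Gallager [1994]. Geometrically growing batches are used as in [Hall et al. 1997].

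*Results.* We prove four theorems.

1. If $\mathrm{Var}[\boldsymbol p_{jh}]\le\Delta p_{jh}^2$, an LP-based policy has guarantee $O\big(\sqrt{(1+\Delta)\min\{\kappa,\mu\}}\log^2(2\mu)\big)$. For fixed $\Delta$, this is $O(\log^2(2\mu))$ when the means depend only on the machine.
2. If $\|\boldsymbol p_{jh}\|_q\le\gamma p_{jh}$ for some $q>2$, an LP-based policy has guarantee $c_q\gamma\bar\kappa$. This is independent of the numbers of jobs, machines and operations.
3. For any fixed $\Delta>0$, the exponent of $\kappa$ in the first result cannot be lowered in polynomial time unless NP $\subseteq$ BPP. Arbitrarily small variance thus changes the approximability of job shops from polylogarithmic to polynomial.
4. Consider an open network with Poisson arrivals, fixed routes, load at most $\rho<1$, and machine-dependent service distributions satisfying the moment bound in item 2. A non-preemptive policy achieves mean sojourn time at most $c_q\gamma^2\Lambda_jP_j/(1-\rho)$ on each route $j$. Here $\Lambda_j$ counts the binary orders of magnitude of the mean service times on that route.

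The policies simulate a processor-sharing network in which each operation has its own clock. The product form of this network survives any pattern of clock stoppages that is independent of its contents. We pad the activity of the machines so that real delays become such a pattern. Competition between jobs is then handled exactly by the product form, and random delays can be analyzed one route at a time.

*Organization of the paper.* Section 2 gives the LP-relaxation. Section 3 describes the simulated network and its link to real schedules. Section 4 proves the four theorems, and Section 5 discusses their limits. The appendix proves two probabilistic lemmas.

## 2. LP-BASED APPROXIMATION IN STOCHASTIC JOB SHOPS

A policy has *performance guarantee* $\beta$ if its expected cost is at most $\beta$ times that of every policy. Our job shop policies need an expected polynomial number of steps. Arithmetic on reals, drawing a random number, and evaluating a distribution function each count as one step.

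Let $P_{ij}$ be the total expected processing time of job $j$ on machine $i$. We minimize $\sum_jw_jC_j$ subject to

$$C_j\ge r_j+P_j\quad\text{for all } j,\qquad\sum_{j\in A}P_{ij}C_j\ge\frac12\Big(\sum_{j\in A}P_{ij}\Big)^2\quad\text{for all } i\text{ and all job sets }A. \tag{1}$$

The next lemma uses the single-machine case of the argument of Möhring et al. [1999].

LEMMA 2.1. *The expected completion times of every policy satisfy* (1). *If $C$ satisfies* (1), *then*

$$\sum_{j:\,C_j\le Z}P_{ij}\le2Z\qquad\text{for all machines } i\text{ and all } Z>0. \tag{2}$$

PROOF. The first constraint is clear. Let $o$ range over the operations of the jobs in $A$ on machine $i$, with start times $\boldsymbol S_o$. Of any two such operations, one ends before the other starts. Hence $\sum_o\boldsymbol p_o\boldsymbol S_o\ge\sum_{\{o,o'\}}\boldsymbol p_o\boldsymbol p_{o'}$. Since $\boldsymbol S_o$ is independent of $\boldsymbol p_o$,

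$$\sum_op_o\big(E[\boldsymbol S_o]+p_o\big)\ge\sum_{\{o,o'\}}p_op_{o'}+\sum_op_o^2\ge\frac12\Big(\sum_op_o\Big)^2 .$$

A job ends no earlier than any of its operations, which gives (1). For (2), take $A=\{j:C_j\le Z\}$. □

As in [Queyranne 1993], the LP is solvable in polynomial time. Indeed, $x^2/2=\max_Z(Zx-Z^2/2)$, so for each machine some most violated set has the form $\{j:C_j\le Z\}$.

## 3. A PRODUCT FORM THAT SURVIVES INTERRUPTIONS

### 3.1 The virtual network

Give each route $j$ a rate $\lambda_j>0$. Partition the operations into *pools*, each consisting of operations of a single machine. Pool $V$ has a *quantum* $\delta_V>0$ such that

$$\rho_V:=\delta_V\sum_{(j,h)\in V}\lambda_j<1 .$$

We write $\delta_{jh}$ and $\rho_{jh}$ for the values of the pool containing $(j,h)$.

The network moves *tokens*. Route $j$ has *tapes* $(j,0),\dots,(j,\mu_j)$, each a copy of $(0,\infty)$. Tape $(j,0)$ carries a Poisson process of tokens of rate $\lambda_j$, and the other tapes start empty. Operation $(j,h)$ has a *clock* $u_{jh}$, initially $0$. It reads tape $(j,h-1)$ and writes tape $(j,h)$, both at position $u_{jh}$.

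Initially, pool $V$ contains $n$ tokens with probability $(1-\rho_V)\rho_V^n$. Each of them independently belongs to $(j,h)\in V$ with probability proportional to $\lambda_j$, and has an *age* uniform in $[0,\delta_V)$. All tapes and pools are initialized independently.

A *step* is specified by a pool $V$ and a set of *active* operations in $V$. It lasts $\delta_V$ units of virtual time and obeys the following rules.

- The active clocks run at unit speed. When a clock meets a token on its input tape, the token enters the pool with age $0$.
- When the pool contains $n$ tokens, those of active operations age at rate $1/n$. The others do not age, but they are counted in $n$.
- A token that reaches age $\delta_V$ leaves and is written on the output tape of its operation.

A step is *legal* if, before it, $u_{jh}+\delta_V\le u_{j,h-1}$ for every active $(j,h)$ with $h\ge2$. The following variant of the quasi-reversibility of processor sharing [Kelly 1979] is proved in Appendix A.

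LEMMA 3.1. *Fix a sequence of legal steps that does not depend on the tokens. At every fixed instant of this sequence, the content of each pool has its initial distribution.*

COROLLARY 3.1. *Suppose that the last clock of route $j$ reaches the value $u$ in such a sequence. Consider the tokens that start in $(0,u]$ on tape $(j,0)$ but are not written in $(0,u]$ on tape $(j,\mu_j)$. Their expected number is at most $\lambda_j\sum_h\delta_{jh}/(1-\rho_{jh})$.*

PROOF. All clocks of the route reach $u$. For such a token, take the first $h$ for which it is not written in $(0,u]$ on tape $(j,h)$. It is in the pool of $(j,h)$ when $u_{jh}$ first equals $u$. By Lemma 3.1, that pool then holds $\lambda_j\delta_{jh}/(1-\rho_{jh})$ tokens of $(j,h)$ in expectation. □

### 3.2 From tokens to schedules

Some tokens on the tapes $(j,0)$ represent real jobs, and all other tokens are fictitious. A *visit* is the stay of a real token in a pool for one of its operations.

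Each pool receives a sequence of *turns* on its machine. A turn is *called*, then or later occupies the machine for an uninterrupted interval, and *ends*. The turns of a pool end in the order of their calls.

Let $d_{jh}(t)$ be $\delta_{jh}$ times the number of turns that have ended by real time $t$ and in which $(j,h)$ was active. Let $d_{j0}(t)$ be a prescribed function, giving the length of tape $(j,0)$ that is available at time $t$. When a turn of $V$ is called at time $t$, the policy does two things.

1. It instantly simulates one step of $V$. The active operations are those with $u_{jh}+\delta_V\le d_{j,h-1}(t)$.
2. It gives the turn to the visit that entered $V$ first among those that have not yet received a turn, if there is one.

The operation of that visit is started when the turn starts, and the turn lasts at least as long as the operation. All these steps are legal. Moreover, the sequence of steps depends only on the times at which turns are called and end.

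LEMMA 3.2. *A visit that leaves its pool in the $k$-th step of that pool has received one of the first $k$ turns. Hence the operations of each job are processed in the correct order. A job is complete at time $t$ if its token lies in $(0,d_{j\mu_j}(t)]$ on its last tape.*

PROOF. Concatenate the steps of the pool, so that step $k$ covers virtual time $((k-1)\delta,k\delta]$. Say that each of the $n$ tokens present is *offered* service at rate $1/n$, whether or not it is active.

Suppose that visit $x$ leaves in step $k$ and has received none of the first $k$ turns. Then turn $k$ went to a visit ahead of $x$. Let $k'$ be minimal such that all turns $k',\dots,k$ went to visits ahead of $x$. By minimality, these visits and $x$ all entered after time $(k'-1)\delta$.

When $x$ leaves, each of these $k-k'+2$ visits has been offered at least $\delta$. Indeed, it has either left or been present throughout the stay of $x$. But only $(k-k'+1)\delta$ is offered in steps $k',\dots,k$, a contradiction.

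It follows that a real token in $(0,d_{jh}(t)]$ on tape $(j,h)$ has completed operation $(j,h)$ by time $t$. Only this part of the tape is read by the next operation. □

### 3.3 A last-passage estimate

It remains to bound how far the clocks of one route fall behind. For right-continuous processes $M_1,\dots,M_D$ and a fixed time interval of length $T$, define the *last-passage value*

$$L=\sup\sum_{h=1}^D\big(M_h(t_h)-M_h(s_h)\big),$$

where the supremum is over $s_1\le t_1\le s_2\le\dots\le t_D$ in the interval. Assume that the processes are adapted to a common filtration, and that for all finite stopping times $\sigma$ and all $s\ge0$,

$$E\Big[\sup_{0\le x\le s}|M_h(\sigma+x)-M_h(\sigma)|^q\;\Big|\;\mathcal F_\sigma\Big]\le\big(\sqrt{v_hs}+b_h\big)^q. \tag{3}$$

The processes need not be independent, which matters because routes may repeat machines. Appendix B proves the following.

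LEMMA 3.3. (a) *If* (3) *holds with $q=2$ and all $b_h=0$, then $E[L]\le c\log(2D)\sqrt{T\sum_hv_h}$.*

(b) *If* (3) *holds with $2<q\le3$, all $v_h\le v$ and all $b_h\le b$, then $\|L\|_{(q+2)/2}\le c_q\big(\sqrt{TDv}+Db\big)$.*

We use two standard facts about a compensated compound Poisson process with jump rate $\nu$ and jump size $Y$. By Doob's inequality, it satisfies (3) with $q=2$, $v=4\nu E[Y^2]$ and $b=0$. For $2<q\le3$, Kunita's inequality [Applebaum 2009, Section 4.4] bounds the left side of (3) by $c_q\big((\nu sE[Y^2])^{q/2}+\nu sE[|Y|^q]\big)$. Thus (3) also holds with

$$v=c_q\nu\|Y\|_q^2,\qquad b=c_q\|Y\|_q . \tag{4}$$

## 4. PERFORMANCE GUARANTEES FOR NON-PREEMPTIVE STOCHASTIC NETWORKS

### 4.1 Job shops with release dates

Let $q\in[2,3]$ and $\gamma\ge1$ satisfy $\|\boldsymbol p_{jh}\|_q\le\gamma p_{jh}$ for all operations. Scale time so that all $P_j\ge1$, and let $C$ satisfy (1). For a parameter $\alpha\ge1$ and $k=0,1,\dots$, put

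$$Z_k=2^k,\qquad T_k=\alpha Z_k,\qquad J_k=\{j:C_j\le Z_k\}.$$

Let $k_j$ be the first $k$ with $j\in J_k$.

*Phase $k$* is the interval $[2T_k,4T_k)$. Nothing is started in its first half. At time $3T_k$, all jobs of $J_k$ have been released. The policy then creates a fresh virtual network for their complete routes, with $\lambda_j=1$ and $d_{j0}=\infty$. The first token on tape $(j,0)$ represents job $j$. Operations completed in earlier phases still receive turns, but these turns stay empty.

Each pool $V$ has a *size* $\pi_V$ that is at least every mean in $V$. The pools, sizes and quanta are deterministic and will be chosen below. Turns are called by independent Poisson processes of rates

$$\nu_V=\frac{12}{\delta_VT_k}.$$

Each machine executes its turns in the order of their calls, as early as possible. Turns not started by time $4T_k$ are cancelled.

A turn of $V$ lasts $Y=\gamma\pi_VU^{-1/q}$. For an empty turn, $U$ is drawn uniformly from $(0,1)$. If the turn runs $(j,h)$ and this takes time $x$, then $U$ is drawn afterwards, uniformly between $\Pr[\boldsymbol p_{jh}>x]$ and $\Pr[\boldsymbol p_{jh}\ge x]$. Markov's inequality gives $U\le(\gamma\pi_V/x)^q$, so $Y\ge x$. The machine idles for the rest of the turn.

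In both cases $U$ is uniform on $(0,1)$ and independent of everything that precedes the turn. For the analysis we may therefore draw the lengths of all turns in advance, independently of each other, of the calls and of the tokens. The processing times are then recovered as quantiles. In particular, Corollary 3.1 applies conditionally on all calls and lengths.

Fix a phase and a job $j\in J_k$. Write $T=T_k$ and measure time from $3T$. Let $N_V(t)$ count the calls of $V$, and put $R_V(t)=t-N_V(t)/\nu_V$. Let $W_i(t)$ be the sum of $\min\{Y,T\}$ over the turns called on machine $i$ up to time $t$, minus its expectation. Let $L^R$ be the last-passage value on $[0,T]$ of the processes $R_V$ along the route of $j$. Define $L^W$ likewise from the processes $W_i$.

We will choose the parameters so that the following conditions hold in every phase $k$.

- **(P1)** Every pool has $\rho_V\le1/2$, and $\sum_h\delta_{jh}\le1/200$ for $j\in J_k$.
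- **(P2)** On every machine, $\sum_V\nu_VE[Y_V]\le1/2$, where $Y_V$ is the length of a turn of $V$.
- **(P3)** For $j\in J_k$, both $E[L^R]$ and $E[L^W]$ are at most $T_k/600$.
- **(P4)** For every job $j$ and every $x>0$, the expected number of phase-$k$ turns longer than $x$ on the machines of $j$ is at most $T_k\max\{T_k,T_{k_j}\}/(100x^2)$.

LEMMA 4.1. *Assume* (P2). *Suppose that the machines of $j\in J_k$ are free when the calls of phase $k$ begin, and that no turn of this phase on them is longer than $T$. Then*

$$d_{j\mu_j}(T)\ge\frac{12}{T}\big(T-L^R-2L^W\big)-\sum_h\delta_{jh}.$$

PROOF. Fix $\eta>0$. We define times backwards from $t_{\mu_j}=T$. Let $(j,h)$ have machine $i$ and pool $V$. If $i$ is free at $t_h$, put $e_h=t_h$. Otherwise let $e_h$ be an instant at which $i$ is free, at most $\eta$ before its current busy period began.

By (P2), $t_h-e_h-\eta\le W_i(t_h)-W_i(e_h)+(t_h-e_h)/2$. Hence

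$$t_h-e_h\le2\big(W_i(t_h)-W_i(e_h)\big)+2\eta. \tag{5}$$

Let $t_{h-1}$ be the last call of $V$ up to $e_h$ at which $(j,h)$ was inactive, or $0$ if there is none. At that time $u_{jh}\ge d_{j,h-1}(t_{h-1})-\delta_V$. For $h=1$ we have $t_0=0$, and we read $d_{j0}(t_0)$ as $0$. The operation is active at all calls in $(t_{h-1},e_h]$, and all turns called by $e_h$ have ended by $e_h$. Since $\delta_V\nu_V=12/T$,

$$d_{jh}(t_h)\ge d_{j,h-1}(t_{h-1})-\delta_V+\frac{12}T\Big(e_h-t_{h-1}-\big(R_V(e_h)-R_V(t_{h-1})\big)\Big).$$

Sum over $h$, apply (5), and let $\eta\to0$. □

LEMMA 4.2. *If* (P1)–(P4) *hold, then $E[\boldsymbol C_j]\le32\,\alpha\,C_j$ for every job $j$.*

PROOF. Merge all phases before $k_j$ into one, numbered $k_j-1$. For $k'\ge\max\{k,k_j\}$, say that phase $k$ *spoils* phase $k'$ if one of its turns on a machine of $j$ is longer than $T_{k'}$. A phase $k\ge k_j$ also spoils itself if the machines of $j$ are free at time $3T_k$ and $j$ is unfinished at time $4T_k$.

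We claim that, conditionally on everything drawn for earlier phases,

$$\Pr[k\text{ spoils }k']\le\tfrac13\,4^{-(k'-k+1)}. \tag{6}$$

For $k'>k\ge k_j$, condition (P4) gives the bound $4^{-(k'-k)}/100$. For the merged phase it gives $4^{-(k'-k_j)}/100$. Both imply (6).

Now let $k'=k$. A turn longer than $T_k$ occurs with probability at most $1/100$. By (P3), the same bound holds for the event $L^R+2L^W>T_k/2$. If neither occurs and the machines are free at $3T_k$, Lemma 4.1 gives $d_{j\mu_j}\ge5$ at the end of the phase.

Condition on the calls and lengths. The token of $j$ starts beyond position $5$ with probability $e^{-5}<1/100$. By Corollary 3.1 and (P1), it starts in $(0,5]$ without finishing in $(0,5]$ with probability at most $1/100$. In the remaining case, $j$ is complete by Lemma 3.2. As $4/100<1/12$, this proves (6).

Suppose that $j$ is unfinished after phase $k_j+d$. Then every phase $k'$ from $k_j$ to $k_j+d$ is spoiled, because an earlier turn still running at $3T_{k'}$ is longer than $T_{k'}$. Tracing backwards gives indices $l_1<\dots<l_{s+1}=k_j+d+1$ such that $l_1\in\{k_j-1,k_j\}$ and $l_r$ spoils $l_{r+1}-1$ for each $r\le s$. For a given $n=l_{s+1}-l_1$, inequality (6) bounds the probability that such a chain exists by

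$$\sum_{s=1}^n\binom{n-1}{s-1}3^{-s}4^{-n}\le3^{-n}.$$

Since $n\in\{d+1,d+2\}$, job $j$ is unfinished after phase $k_j+d$ with probability at most $3^{-d}$. Therefore

$$E[\boldsymbol C_j]\le4T_{k_j}+\sum_{d\ge0}4T_{k_j+d}\,3^{-d}=16\,T_{k_j}\le32\,\alpha\,C_j.\qquad\square$$

With $C$ an optimal LP solution, Lemmas 2.1 and 4.2 give the performance guarantee $32\alpha$. We now choose the parameters.

THEOREM 4.1. *Suppose that $\mathrm{Var}[\boldsymbol p_{jh}]\le\Delta p_{jh}^2$ for all operations. Then the LP-based policy, with suitable parameters, has performance guarantee*

$$O\Big(\sqrt{(1+\Delta)\min\{\kappa,\mu\}}\;\log^2(2\mu)\Big).$$

PROOF. Take $q=2$ and $\gamma=\sqrt{1+\Delta}$. Put $\ell=\log_2(2\mu)$ and $\kappa'=\min\{\kappa,\mu\}$, and set

$$A=c_1\ell,\qquad\alpha=c_2\gamma\sqrt{\kappa'}\,\ell^2 .$$

Here $c_1$ is a large absolute constant, and $c_2$ is large compared with $c_1$. The $O$-notation below may hide $c_1$, but not $c_2$.

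Fix a phase, with $Z=Z_k$ and $T=T_k$. Round each mean up to a power of two. A pool consists of the operations of one machine with the same rounded mean $\pi_V$, so $\pi_V\le Z$. Put

$$\hat\pi_V=\max\{\pi_V,Z/\mu\},\qquad1/\delta_V=2|V|+AZ/\hat\pi_V .$$

Along the route of a job in $J_k$, the values $\hat\pi_V$ sum to at most $3Z$. This gives (P1).

Let $\pi_i^*$ be the largest pool size on machine $i$, or $0$ if it has no pool. The sizes on a machine are distinct powers of two. Together with (2), this yields

$$\sum_{V\text{ on }i}\frac{\pi_V}{\delta_V}\le8Z+AZ(\ell+2)=O(\ell^2Z),\qquad\sum_{V\text{ on }i}\frac{\pi_V^2}{\delta_V}\le(8+2A)Z\pi_i^*=O(\ell Z\pi_i^*). \tag{7}$$

Moreover, $\pi^*_{i(j,h)}\le\min\{Z,2\kappa p_{jh}\}$. For every job $j$ we thus have

$$\sum_h\pi^*_{i(j,h)}\le2\kappa'\max\{Z,Z_{k_j}\}. \tag{8}$$

Since $E[Y_V]=2\gamma\pi_V$, the load in (P2) is $O(\gamma\ell^2Z/T)$. Since $\Pr[Y_V>x]\le(\gamma\pi_V/x)^2$, the expectation in (P4) is $O(\gamma^2\kappa'\ell\,Z\max\{Z,Z_{k_j}\}/x^2)$. Both conditions hold for large $c_2$.

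To bound $L^R$, group the operations of $j\in J_k$ by $\hat\pi_V$. There are at most $2\ell$ groups. Let $Q_g$ be the sum of $\hat\pi_V$ over the operations in group $g$. By (4), the process $R_V$ satisfies (3) with exponent $3$ and $v=b=c/\nu_V\le cT\hat\pi_V/(AZ)$. The last-passage value of the route is at most the sum of those of the groups. Lemma 3.3(b) gives

$$E[L^R]\le cT\sum_g\Big(\sqrt{\frac{Q_g}{AZ}}+\frac{Q_g}{AZ}\Big)\le cT\Big(\sqrt{\frac{6\ell}A}+\frac3A\Big).$$

This is at most $T/600$ for large $c_1$.

To bound $L^W$, use $\ln y\le y$ to obtain

$$E[\min\{Y_V,T\}^2]=\gamma^2\pi_V^2\Big(1+2\ln\frac T{\gamma\pi_V}\Big)\le\gamma^2\pi_V^2\Big(1+2\ln\frac{\alpha\mu}\gamma\Big)+\frac{2\gamma^2\pi_VZ}\mu .$$

Here $\ln(\alpha\mu/\gamma)=O(\ell\ln c_2)$. By (7) and (8), the processes $W_i$ along the route satisfy (3) with exponent $2$, with $b_h=0$, and with $T\sum_hv_h=O(\gamma^2\kappa'\ell^2Z^2\ln c_2)$. Lemma 3.3(a) gives $E[L^W]=O(T\sqrt{\ln c_2}/c_2)$. Hence (P3) holds for large $c_2$. □

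With comparable means and slightly more than two moments, the logarithms disappear.

THEOREM 4.2. *Let $q>2$, and suppose that $\|\boldsymbol p_{jh}\|_q\le\gamma p_{jh}$ for all operations. Then the LP-based policy, with suitable parameters, has performance guarantee $c_q\gamma\bar\kappa$.*

PROOF. We may assume $q\le3$. Let $A$ be a large constant and put $\alpha=c_2\gamma\bar\kappa$, where $c_2$ is large in terms of $A$ and $q$. The $O$-notation may hide $A$ and $q$.

In phase $k$, use one pool per machine. Its size is the largest mean $\pi$ of the instance. Let $D$ be the largest number of operations of a job in $J_k$, and put $1/\delta_V=2|V|+AD$. Then (P1) holds. Every mean is at least $\pi/\bar\kappa$, so (1) and (2) give

$$D\le\bar\kappa Z_k/\pi,\qquad1/\delta_V=O(\bar\kappa Z_k/\pi),\qquad\mu_j\le\bar\kappa Z_{k_j}/\pi\quad\text{for all }j .$$

Again $E[Y_V]\le2\gamma\pi$ and $\Pr[Y_V>x]\le(\gamma\pi/x)^2$. The load in (P2) is therefore $O(1/c_2)$. The expectation in (P4) is $O(\gamma^2\bar\kappa^2Z_kZ_{k_j}/x^2)$. Both conditions follow.

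Since $1/\nu_V\le T_k/(AD)$, Lemma 3.3(b) and (4) give $E[L^R]\le cT_k/\sqrt A$. Finally, $\|Y_V\|_{(q+2)/2}\le c_q\gamma\pi$. Applying (4) and Lemma 3.3(b) with exponent $(q+2)/2$ gives

$$E[L^W]=O\Big(\gamma\pi\sqrt{D\max_V\delta_V^{-1}}+\gamma\pi D\Big)=O(\gamma\bar\kappa Z_k).$$

Thus (P3) holds as well. □

Both theorems hold job by job, for every feasible point of (1). The LP therefore approximates the whole performance space: each of its points, scaled by the guarantee, is an upper bound on the vector of expected completion times of some policy.

### 4.2 The dependence on the ratio of means

THEOREM 4.3. *Fix $\Delta>0$ and $0<\varepsilon<1/3$. Unless* NP $\subseteq$ BPP, *no randomized polynomial-time policy has guarantee $O(\kappa^{1/2-\varepsilon})$ or $O(\mu^{1/3-\varepsilon})$ on job shops with squared coefficients of variation at most $\Delta$. This holds even for unit weights, zero release dates, and distributions with at most two values.*

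PROOF. Like Mastrolilli and Svensson [2011], we reduce from graph coloring. Put $a=n^{\varepsilon/3}$. By Feige and Kilian [1998], it is NP-hard under randomized reductions to distinguish $n$-vertex graphs with chromatic number at most $a$ from those with independence number at most $a$.

Given a graph on $\{1,\dots,n\}$, let $B=\lfloor\sqrt{\Delta n}\rfloor$ and $R=\lceil\sqrt n\rceil$. Create a machine and a job for each vertex. Job $x$ consists of $R$ *laps*. A lap begins with a *main* operation on machine $x$. It is *long*, of length $1+B$, with probability $1/n$, and it has length $1$ otherwise. The lap continues with an operation of length $1/n$ on the machine of each neighbor of $x$, in increasing order.

All squared coefficients of variation are at most $\Delta$. Moreover, $\kappa=O(n)$ and $\mu=O(n^{3/2})$.

*Small chromatic number.* Process the color classes one after another, using frames of length $3$. A job starts a main operation at the beginning of a frame. It visits its neighbors in the first frame in which that operation has ended by offset $1$. In that frame, job $x$ starts on machine $y$ at offset $1+(x+y-2)/n$. There are no conflicts, because a color class is independent.

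A lap takes one frame, or at most $B+1$ frames if its main operation is long. The number $X$ of long operations of a job satisfies $E[2^X]\le e$. Its maximum over the jobs therefore has expectation $O(\log n)$. Each class takes expected time $O(\sqrt n\log n)$, so the optimum is $O(an^{3/2}\log n)$.

*Small independence number.* Consider any policy and any time window of length $B$. Go through the main operations started in the window in chronological order, and maintain a set $I$ that is initially empty. A start by job $x$ is *free* if $x$ has no neighbor in $I$. If a free start is long, add $x$ to $I$. Job $x$ then occupies machine $x$ for the rest of the window.

The set $I$ is independent, and each free start is long with conditional probability $1/n$. Hence the expected number of free starts is at most $an$. A job has at most one start that is not free, because before another it would have to visit a blocked machine in $I$. So at most $2an$ main operations start in the window in expectation.

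After $\lfloor R/(40a)\rfloor$ windows, the expected number of completed jobs is at most $n/20$. With probability at least $9/10$, half of the jobs are still unfinished. In that case the cost is $\Omega(n^2/a)$.

The two bounds differ by a factor $\Omega(n^{1/2-2\varepsilon/3}/\log n)$, while either guarantee in the theorem is $O(n^{1/2-\varepsilon})$. By Markov's inequality, one simulation of such a policy would distinguish the two cases with bounded error. □

### 4.3 Queueing networks with general service times

Now let $j$ index finitely many routes. Jobs arrive on them according to independent Poisson processes of rates $a_j$, and the network starts empty. Service is non-preemptive. Service times are positive and independent, and their distribution depends only on the machine. Let $\tau_i$ be the mean on machine $i$.

The *load* of machine $i$ is $\tau_i\sum_{(j,h):\,i(j,h)=i}a_j$. Let $P_j=\sum_h\tau_{i(j,h)}$, and let $\Lambda_j$ be the number of distinct values of $\lceil\log_2\tau_i\rceil$ on route $j$. Let $\boldsymbol Q_j(t)$ be the number of jobs of route $j$ present at time $t$.

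THEOREM 4.4. *Let $q>2$. Suppose that every machine $i$ has load at most $\rho<1$ and a service time with $q$-norm at most $\gamma\tau_i$. Then there is a randomized non-preemptive policy such that, for all routes $j$ and all times $t$,*

$$E[\boldsymbol Q_j(t)]\le a_j\cdot c_q\,\gamma^2\Lambda_j\,\frac{P_j}{1-\rho}.$$

By Little's law, the factor multiplying $a_j$ bounds the long-run mean sojourn time. The order $P_j/(1-\rho)$ cannot be improved in general, since it is the optimal value for a line of identical exponential machines.

PROOF. Assume $q\le3$ and put $\varepsilon=(1-\rho)/2$. Use one pool per machine, with quantum $\tau_i$. A job arriving at time $t$ becomes a real token at position $(1-\varepsilon)t$ of tape $(j,0)$, and $d_{j0}(t)=(1-\varepsilon)t$. Thus $\lambda_j=a_j/(1-\varepsilon)\le2a_j$ and $\rho_V\le1-\varepsilon$.

Each machine calls and starts a turn at time $0$ and whenever its previous turn ends. Simultaneous ends are recorded before calls. A turn lasts exactly as long as its operation, and an empty turn lasts for an independent sample of the service time. The turns thus form independent renewal processes that are independent of the tokens.

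Condition on these processes, and apply Corollary 3.1 with $u=d_{j\mu_j}(t)$. By Lemma 3.2, a job present at time $t$ is either counted in that corollary or starts in $(u,(1-\varepsilon)t]$ on its first tape. Hence

$$E[\boldsymbol Q_j(t)]\le2a_j\Big(\frac{P_j}\varepsilon+E[G]\Big),\qquad G:=(1-\varepsilon)t-d_{j\mu_j}(t). \tag{9}$$

Let $M_i(s)$ be the sum of $Y-\tau_i$ over the turns of machine $i$ started by time $s$, with $M_i(s)=0$ for $s<0$. We again go backwards, from $t_{\mu_j}=t$. Let $t_{h-1}$ be the start of the last turn before $t_h$ in which $(j,h)$ was inactive, or $0$ if there is none.

Suppose that $K_h$ turns of $i=i(j,h)$ start in $[t_{h-1},t_h)$. The operation is active in all of them except possibly the first. All except possibly the last end by $t_h$, and together they cover the interval. Therefore

$$d_{jh}(t_h)\ge d_{j,h-1}(t_{h-1})+\tau_i(K_h-3),\qquad t_h-t_{h-1}\le\tau_iK_h+M_i(t_h-)-M_i(t_{h-1}-).$$

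Let $L(T)$ be the last-passage value on $[t-T,t]$ of the processes $M_i$ along the route. Summing over $h$ gives

$$G\le3P_j+L(T)-\varepsilon(t-t_0)\qquad\text{for every }T>t-t_0. \tag{10}$$

Next we verify (3), in the filtration that reveals the length of each turn at its start. The turns of $i$ that start after a stopping time have independent lengths $Y_1,Y_2,\dots$ with the service distribution. At most $K=\min\{n:Y_1+\dots+Y_n>s\}$ of them start within time $s$. Put

$$X=\max_{n\le K}\Big|\sum_{m\le n}(Y_m-\tau_i)\Big|.$$

The moment inequality for centered stopped random walks [Gut 2009, Section 1.5], combined with Doob's inequality, states that $E[X^q]\le c_qE[|Y_1-\tau_i|^q]\,E[K^{q/2}]$. All moments of $K$ are finite, and $\tau_i(K-1)\le s+X$. Hence

$$\|X\|_q^2\le c_q\gamma^2\tau_i\big(s+\tau_i+\|X\|_q\big).$$

Solving this inequality shows that (3) holds with $v=b=c_q\gamma^2\tau_i$.

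Group the operations of the route by $\lceil\log_2\tau_i\rceil$, and apply Lemma 3.3(b) to each group. With $q'=(q+2)/2>2$, the Cauchy–Schwarz inequality gives

$$\|L(T)\|_{q'}\le c_q\big(\gamma\sqrt{\Lambda_jP_jT}+\gamma^2P_j\big).$$

Put $H=\gamma^2\Lambda_jP_j/\varepsilon$ and $L_k=L(2^kH/\varepsilon)$, so that $\|L_k\|_{q'}\le c_q2^{k/2}H$. In (10), choose the least $k\ge0$ with $2^kH/\varepsilon>t-t_0$. This yields

$$G\le3P_j+L_0+\sum_{k\ge1}\big(L_k-2^{k-1}H\big)^+ .$$

The $k$-th term of the sum has expectation at most

$$\frac{E[L_k^{q'}]}{(2^{k-1}H)^{q'-1}}\le c_qH\,2^{-k(q'/2-1)}.$$

The series converges, so $E[G]\le c_qH$. Inserting this into (9) completes the proof. □

## 5. CONCLUDING REMARKS

Single-machine inequalities, imposed separately on each machine, suffice to guide non-preemptive policies in networks of any size. Under a variance bound, the polynomial part of the loss comes from operations of very different mean length that share a machine. Theorem 4.3 shows that efficient policies cannot avoid this loss unless NP $\subseteq$ BPP.

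The results have limits. The constants are large, and the policies idle deliberately. Unlike the priority policies of Möhring et al. [1999], they use the distributions and not just their moments. Bounds independent of the route length are proved only when the means are comparable. In particular, we do not know whether $\Lambda_j$ can be removed from Theorem 4.4. In terms of $\mu$ alone, our results leave the best exponent for job shops between $1/3$ and $1/2$.

## APPENDIX

### A. PROOF OF THE PRODUCT FORM

We prove Lemma 3.1 through a stronger invariant. Between steps, the pool contents and the written but unread parts of all tapes are mutually independent. The pools have their initial distributions, and these parts of the tapes of route $j$ carry Poisson processes of rate $\lambda_j$. The invariant holds initially.

Consider the first $s\le\delta$ units of a step of a pool with quantum $\delta$. They affect only the pool and, for each active operation, one input stretch and one output stretch of length $s$. By legality, all input stretches were written before the step.

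Give each token involved a coordinate $x$, as follows.

- A token at distance $y$ ahead of its clock on the input tape has $x=-y$.
- A token in the pool has $x\in[0,\delta)$ equal to its age.
- A token at distance $y$ behind its clock on the output tape has $x=\delta+y$.

For a vector $x$ of coordinates, let $n(x)$ be the number of entries in $[0,\delta)$. List the tokens in uniformly random order. By the invariant, the density of having $N$ tokens with operations $(j_1,h_1),\dots,(j_N,h_N)$ and coordinates $x$ is

$$\text{const}\cdot\frac{n(x)!}{N!}\prod_{m=1}^N\lambda_{j_m}. \tag{11}$$

Here the active coordinates range over $[-s,\delta)$, and the inactive ones over $[0,\delta)$.

Fix $N$ and the operations. Inactive coordinates stay fixed. An active coordinate moves at speed $1/n(x)$ inside $[0,\delta)$ and at speed $1$ outside. It crosses each of $0$ and $\delta$ at most once, and the motion can be reversed uniquely. It starts in $[-s,\delta)$ exactly when it ends in $[0,\delta+s)$.

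Outside a null set, crossings occur one at a time, and the map from initial to final coordinates is locally affine. The velocity is constant between crossings. The Jacobian is therefore the product, over all crossings, of the speed of the crossing coordinate afterwards divided by its speed before.

An entry that raises the count from $n$ to $n+1$ contributes $1/(n+1)$. An exit that lowers it from $n+1$ to $n$ contributes $n+1$. The product telescopes to $n(x_{\rm initial})!/n(x_{\rm final})!$.

Thus the final density is again (11), now with active coordinates in $[0,\delta+s)$. This says that the pool has its initial distribution, and that the output stretches are independent Poisson processes, independent of the pool. Everything else is untouched and remains independent. Taking $s=\delta$ restores the invariant, and smaller $s$ covers the instants within a step. □

### B. PROOF OF THE LAST-PASSAGE ESTIMATE

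We prove Lemma 3.3 by counting chains, in the manner of the first-moment bound for increasing subsequences [Hammersley 1972].

Let $A_k$ be the supremum, over all admissible times, of the $k$-th largest of the $D$ increments. Then $A_k\ge0$ and $L\le\sum_kA_k$. Put

$$\beta_{hk}=\sqrt{v_hT/k}+b_h,\qquad\theta_k=\Big(\frac1k\sum_h\beta_{hk}^q\Big)^{1/q}.$$

Fix $x>0$ and indices $h_1<\dots<h_k$. Let $\sigma_0$ be the left end of the time interval, and define

$$\sigma_r=\inf\big\{t\ge\sigma_{r-1}:|M_{h_r}(t)-M_{h_r}(\sigma_{r-1})|>x/2\big\}.$$

Suppose that some admissible choice of times makes all these $k$ increments exceed $x$. Then induction gives $\sigma_r\le t_{h_r}$ for every $r$, and so $\sigma_k-\sigma_0\le T$.

Let $\xi$ be an independent exponential variable with mean $1$. By (3), on the event that $\sigma_{r-1}$ is finite,

$$E\big[e^{-k(\sigma_r-\sigma_{r-1})/T}\,\big|\,\mathcal F_{\sigma_{r-1}}\big]=\Pr\big[\sigma_r-\sigma_{r-1}<\xi T/k\,\big|\,\mathcal F_{\sigma_{r-1}}\big]\le c\,(\beta_{h_rk}/x)^q .$$

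Consequently,

$$\Pr[\sigma_k-\sigma_0\le T]\le e^k\prod_{r=1}^kc\,(\beta_{h_rk}/x)^q.$$

Summing over all increasing $k$-tuples and using $k!\ge(k/e)^k$, we get

$$\Pr[A_k>x]\le\frac1{k!}\Big(\frac{ec}{x^q}\sum_h\beta_{hk}^q\Big)^k\le\Big(\frac{c'\theta_k}x\Big)^{qk}$$

for an absolute constant $c'$. In particular, $\Pr[A_k>x]\le\min\{1,(c'\theta_k/x)^q\}$. For $1\le q'<q$, it follows that $\|L\|_{q'}=O(\sum_k\theta_k)$, with a constant depending only on $q$ and $q'$.

In case (a), take $q'=1$. Here $\theta_k=\sqrt{T\sum_hv_h}\,/k$, and the harmonic sum gives the claim.

In case (b), take $q'=(q+2)/2$. Here $\theta_k\le(D/k)^{1/q}\big(\sqrt{vT/k}+b\big)$. Since $1/q+1/2<1$, the sum over $k\le D$ is at most $c_q\big(\sqrt{TDv}+Db\big)$. □
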